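# On the High Order Cumulants of MIMO Mutual Information: Sharp Limits of the Large-Antenna Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, McKay and Chen used a Painlevé V equation to expand each fixed cumulant of the IID Rayleigh MIMO mutual information in inverse powers of the antenna number $n$. We keep the antenna ratio fixed, let the order of the cumulant grow with $n$, and determine how long these expansions stay accurate. For unequal arrays, with the SNR $P$ either fixed or tending to infinity with $P\le n^{3-\varepsilon}$, any fixed number of terms is accurate through order $\ell_n$ if and only if $\ell_n=o(n^{4/5}P^{1/15})$. For equal arrays there is a critical SNR $P_*\approx-3.81$ dB. At fixed $P<P_*$ the threshold is again $n^{4/5}$. At fixed $P>P_*$ the leading term fails at an order proportional to $\ln n$, while two or more terms last until order $n^{2/3}P^{-1/3}$. This last threshold persists when $P\to\infty$ with $P\le n^{2-\varepsilon}$. At the power-law thresholds we obtain the true asymptotics of the cumulants, in terms of explicit entire functions built from Painlevé I and II.

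## I. Introduction

On a slowly fading multiple-input multiple-output (MIMO) link the mutual information is random, and its distribution determines the outage probability. For large arrays this distribution is close to Gaussian near the mean [3], and its far tails have been described by Coulomb fluid methods [4]. For independent and identically distributed (IID) Rayleigh fading, Chen and McKay [2] characterized the moment generating function (MGF) exactly through a Painlevé V equation.

From that equation, Li, McKay and Chen [1] obtained the expansion
$$\kappa_\ell\sim\sum_{g\ge0}n^{2-\ell-2g}C_{\ell,g}\tag{1}$$
of the $\ell$-th cumulant, where $n$ is the smaller antenna number. They gave recursions for the coefficients. They also observed that, as the signal-to-noise ratio (SNR) $P$ grows, the corrections stay bounded for unequal arrays but not for equal arrays. Their derivation is formal and keeps $\ell$ fixed.

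For fixed $\ell$ and $P$, expansions of this type follow from general results on one-cut matrix models [5]. Later studies of the same MGF treat a double scaling limit [6] and the case of a fixed difference between the antenna numbers [7]. For cumulants of growing order, Bao and Munoz George [8] prove upper bounds for traces of polynomials in Wigner matrices. We know of no earlier asymptotic formula for mutual information cumulants of growing order.

Two features of [1] make growing order relevant. First, its tail approximations use more and more cumulants as the rate moves away from the mean, and finally sum the leading terms of all of them. Second, its high-SNR corrections for equal arrays carry a higher power of $P$ with each increase of $\ell$. It is therefore natural to ask for which $\ell$ the expansion (1) can be trusted.

In this paper we answer this question for a fixed antenna ratio $\beta$. Call a truncation of (1) accurate through order $\ell_n$ if its error is negligible, on the scales defined in Section V, uniformly for $3\le\ell\le\ell_n$. We prove that the following conditions are necessary and sufficient, for any fixed number of terms as indicated.

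| Arrays | SNR | Terms kept | Condition |
|---|---|---|---|
| $\beta>1$ | fixed, or $P\to\infty$ with $P\le n^{3-\varepsilon}$ | one or more | $\ell_n=o(n^{4/5}P^{1/15})$ |
| $\beta=1$ | fixed $P<P_*$ | one or more | $\ell_n=o(n^{4/5})$ |
| $\beta=1$ | fixed $P>P_*$ | one | $\ell_n^{5/2}(R/s_*)^{\ell_n}=o(n^2)$ |
| $\beta=1$ | fixed $P>P_*$, or $P\to\infty$ with $P\le n^{2-\varepsilon}$ | two or more | $\ell_n=o(n^{2/3}P^{-1/3})$ |

Here $P_*\approx0.4157$, and $R/s_*>1$ is an explicit algebraic function of $P$. Thus raising the SNR extends the range of (1) for unequal arrays and shortens it for equal arrays. We also find the formulas that replace (1) at the thresholds. Along the way we prove that, for unequal arrays and fixed $\ell$, (1) holds uniformly over all SNRs.

Several ingredients are known in other settings. Up to signs, recursion (5) below is the Kazarian–Zograf recursion for hypermaps [10]. The parametrization (7) and the functions $Y_0,Y_1$ are those of Arquès [9], and rationality of the higher terms in a one-variable specialization is proved in [11]. Lemma 1 is a Toda equation of the kind studied by Okamoto [12]. Painlevé I is known to govern the singularities of genus expansions [13], [14]. The link between high cumulants and nearest singularities appears in [15], and we use standard singularity analysis [16]. Our contribution is to control the expansion and its remainder jointly in $n,\ell,g,P$, and to identify the relevant singularities for the MIMO channel.

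Section II gives the model. Section III derives all terms of (1) and bounds the truncation error. Section IV locates the singularities, and Section V proves the main theorems. The Appendix contains the proof of the truncation bound.

## II. System Model

Consider $m$ transmit and $n\le m$ receive antennas, unit noise, and an isotropic Gaussian input of total power $P$. The channel matrix $\mathbf H$ has IID $\mathcal{CN}(0,1)$ entries and is known to the receiver. Put $\beta=m/n$, $x=\beta/P$ and $\mathbf W=\mathbf{HH}^\dagger$. (If the receiver has more antennas, replace $P$ by $\beta P$.) The mutual information, its MGF and its cumulants are given by
$$\mathcal I=\ln\det\Big(\mathbf I_n+\frac{\mathbf W}{nx}\Big),\qquad \mathcal M(\lambda)=\mathbb E e^{\lambda\mathcal I},\qquad \mathcal K(\lambda)=\ln\mathcal M(\lambda)=\sum_{\ell\ge1}\kappa_\ell\frac{\lambda^\ell}{\ell!}.\tag{2}$$
A prime denotes $\partial_x$. We write $D=x\partial_x$ and $Q=x^2+2(\beta+1)x+(\beta-1)^2$.

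**Proposition 1** ([2], [1, Prop. 1]; see also [7] for $m=n$). *For real $s$, the function $Y=n^{-2}D\mathcal K(ns)$ satisfies*
$$n^{-2}(xY'')^2=F(Y,Y'),\qquad F(Y,p)=[(x+\beta+1+s)p-Y]^2-4(xp-Y+\beta)(p+s)p.\tag{3}$$

Differentiate (3) and cancel $Y''$, which is not identically zero when $s\neq0$. This gives $n^{-2}D^2Y'=\frac12F_p(Y,Y')$, that is,
$$n^{-2}D^2Y'=[Q+s(s+2\beta+2-2x)]Y'-(x+\beta+1-s)Y-6xY'^2+4YY'-2\beta s.\tag{4}$$
By analyticity, (3) and (4) hold for complex $s$ wherever $\mathcal M(ns)\ne0$.

Throughout, $\beta$ and $\varepsilon>0$ are fixed and $n$ is large. Positive constants $C,c$ may change from line to line. They may depend on $\beta$, on $\varepsilon$, and on $P$ when $P$ is declared fixed, but not on $n$, $\ell$ or $g$.

## III. Derivation of the Cumulant Expansion to All Orders

### A. Power Series at Small P

Let $t=nx$. The MGF is smooth in $1/t\ge0$, so $n^2Y$ has an asymptotic series $\sum_{k\ge1}h_kt^{-k}$. Let $e_1,e_2,e_3$ be the elementary symmetric polynomials in $(n,m,-\lambda)$. Equation (4) gives $h_1=e_3$ and, with $h_0=0$,
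$$(k+2)h_{k+1}=-(2k+1)e_1h_k+(k-1)(k^2-e_1^2+4e_2)h_{k-1}-\sum_{i+j=k-1}(6i+4)j\,h_ih_j\quad(k\ge1).\tag{5}$$
Hence $h_k$ is a symmetric polynomial in $(n,m,-\lambda)$, divisible by $e_3$, whose homogeneous parts have degrees $k+2-2g$.

Sorting by degree gives $Y=\sum_g n^{-2g}Y_g$ as formal series in $1/x$, with coefficients polynomial in $\beta$ and $s$. This formal series satisfies (3). Moreover, $Y_0$ is the only series without constant term for which $F_p(Y_0,Y_0')=0$. Put $K_g=\int_\infty^xY_g\,dx/x$.

**Lemma 1.** *Define the bounded sequence $c_k$ by $\sum_k c_k\zeta^{2k}=(\zeta/2)^2/\sinh^2(\zeta/2)$. As formal series,*
$$\partial_s^2K_g=\sum_{k=0}^gc_k\,\partial_s^{2k}L_{g-k},\qquad\text{where}\quad\sum_gn^{-2g}L_g=\ln\Big(1+\frac1s\sum_gn^{-2g}Y_g'\Big).\tag{6}$$

*Proof.* Fix $m$ and $\lambda$, and let $\mathcal M_n(t)$ be the MGF. Set
$$\psi=\int_{t_2}^\infty(y-t_2)^{m-1}y^\lambda e^{-t_1y}dy,\qquad \Psi_n=\det[\partial_{t_1}^i\partial_{t_2}^j\psi]_{i,j=0}^{n-1}.$$
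For $n\le m$, Andréief's identity gives $\Psi_n=\text{const}\cdot t_1^{-mn}t_2^{n\lambda}e^{-nt_1t_2}\mathcal M_n(t_1t_2)$. Jacobi's identity reads $\partial_{t_1}\partial_{t_2}\ln\Psi_n=\Psi_{n+1}\Psi_{n-1}/\Psi_n^2$. Fixing the constant at $t=\infty$, we get
$$\frac{\mathcal M_{n+1}\mathcal M_{n-1}}{\mathcal M_n^2}=1-\frac1n\,\partial_t\,t\,\partial_t\ln\mathcal M_n\qquad(1\le n<m).$$
Each coefficient in $1/t$ is a polynomial identity, so by symmetry we may exchange $n$ and $-\lambda$. Thus, as series in $1/t$,
$$\mathcal K(\lambda+1)-2\mathcal K(\lambda)+\mathcal K(\lambda-1)=\ln(1+Y'/s).$$
On polynomials in $s$ the second difference equals $4\sinh^2(\partial_s/2n)$, and (6) follows. ∎

### B. Closed Forms for Arbitrary P

Consider the system
$$xu(1+v+w)=1,\qquad xv(1+u+w)=\beta,\qquad xw(1+u+v)=-s.\tag{7}$$
Its *physical branch* is the solution, analytic in $s$, with $w=0$ and $u,v>0$ at $s=0$. For small $1/x$ it is analytic in $(1/x,s)$ and of size $O(1/x)$. Write
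$$z=1+w,\quad S=1+u+v+w,\quad q=uvw,\quad \Pi_0=(1+u)(1+v),\quad\Pi=z\Pi_0,$$
$$\Omega=q\Pi,\qquad J=S^2+4q,\qquad T=2\Pi+2q-S.$$

The Jacobian of (7) is $x^3J$. Differentiating (7) gives $Du=-u(1+u)(S+2vw)/J$ and its permutations. Therefore
$$\begin{aligned}D\ln q&=-1-\frac{2\Pi}J,&D\ln\Pi&=-1+\frac{S-2q}J,\\ DS&=-1-S+\frac{2S\Pi}J,&D\ln J&=-2+\frac{4q+4\Pi-2S}J-\frac{24\Omega}{J^2}.\end{aligned}\tag{8}$$

We claim that $Y_0=x^2qS$. For this function, (8) gives $Y_0'=-xq$ and $Y_0''=2\Omega/J$. Equations (7) give
$$xY_0'-Y_0+\beta=x^2uv\Pi_0,\qquad Y_0'+s=-xw\Pi_0,\qquad x+\beta+1+s=x(\Pi_0+uv-w).$$
Substitution in $F$ yields
$$F(Y_0+Z,Y_0'+Z')=4x^2\Omega Z+x^2JZ'^2-2xTZZ'+Z^2-4(xZ'-Z)Z'^2.$$
In particular $F=F_p=0$ at $(Y_0,Y_0')$, which proves the claim. With $Z=\sum_{g\ge1}n^{-2g}Y_g$, equation (4) becomes
$$n^{-2}D^2(Y_0'+Z')=x^2JZ'-xTZ-6xZ'^2+4ZZ'.\tag{9}$$

Now put $Z=(x^2\Omega/J)f$, $\tau=(n^2x^2J)^{-1}$ and $\mathsf D=D+D\ln(x^2\Omega/J)$. Then (3) takes the form
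$$4f=\tau\big(2+\mathsf D(\mathsf D-1)f\big)^2-(\mathsf Df)^2+\frac{4\Omega}{J^2}(\mathsf Df)^2(\mathsf Df-f)+\frac{2T}Jf\,\mathsf Df-\frac{f^2}J.\tag{10}$$
This determines $f=\sum_{g\ge1}\tau^gf_g$ recursively, starting from $f_1=1$, and
$$Y_g=\frac{x^2\Omega}J\,(x^2J)^{-g}f_g\qquad(g\ge1).\tag{11}$$
The functions in (6) are
$$L_0=\ln\frac{\Pi_0}{1+u+v},\qquad\sum_{g\ge1}n^{-2g}L_g=\ln\Big(1-\frac{uvz}J\,\mathsf Df\Big).\tag{12}$$

Thus each $Y_g$, $K_g$ and $L_g$ continues analytically to all $x>0$ for $s$ near $0$, and (6) continues with them. We define
$$C_{\ell,g}=\partial_s^\ell K_g\big|_{s=0},\qquad \Lambda_{\ell,g}=\partial_s^{\ell-2}L_g\big|_{s=0},\qquad \varrho_{\ell,G}=\kappa_\ell-\sum_{g<G}n^{2-\ell-2g}C_{\ell,g}.$$
By (6), for $\ell\ge2$,
$$C_{\ell,g}=\sum_{k=0}^gc_k\Lambda_{\ell+2k,\,g-k}.\tag{13}$$

The next lemma bounds all terms at once. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients of a polynomial. Write $\mathsf D^if_g$ for the coefficient of $\tau^g$ in $\mathsf D^if$, and set
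$$\mu=1+\frac{1+|S|+|q|}{|J|},\qquad\tilde\mu=1+\frac{|\Pi|+|uvz|}{|J|}.$$

**Lemma 2.** *For $g\ge1$, $f_g$ is a polynomial in $(X_1,X_2,X_3,X_4)=(1,S,q,\Pi)/J$. Its degree is at most $2g-2$ in $(X_1,X_2,X_3)$ jointly, and at most $2g-2$ in $X_4$. Its part of total degree $4g-4$ is a multiple of $(X_3X_4)^{2g-2}$. With an absolute constant $C$, we have $\|f_g\|\le C^g(2g)!$ and*
$$|L_g|\le C^g(2g)!\,|x^2J|^{-g}\mu^{2g-1}\tilde\mu^{2g}.\tag{14}$$

*Proof.* By (8), $\mathsf D$ acts on polynomials in the $X_i$ and raises each of the two degrees by at most one. It raises the total degree by two only through the term $-24X_3X_4$ of $D\ln J$. The statements on degrees follow by induction from (10).

Write $\|f_g\|=(2g-2)!\,\phi_g$. The degree bounds give $\|\mathsf Df_g\|\le C(2g-1)!\,\phi_g$ and $\|\mathsf D^2f_g\|\le C(2g)!\,\phi_g$. Since $i!\,j!\le(i+j)!$, equation (10) shows that $\phi=\sum\phi_g\tau^g$ is dominated coefficientwise by $C[\tau(1+\phi)^2+\phi^2+\phi^3]$. The corresponding equation has an analytic solution vanishing at $\tau=0$, and this solution dominates $\phi$. Hence $\phi_g\le C^g$.

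Expanding the logarithm in (12) over the $2^{g-1}$ compositions of $g$ gives (14). ∎

### C. The Truncation Error

System (7) implies
$$v-u=\frac{\beta-1}{xz},\qquad(xS)^2=x^2z^2+2(\beta+1)x+\frac{(\beta-1)^2}{z^2},\qquad s=-w(xS-xw).\tag{15}$$
For small $w$, uniformly in $x>0$, we therefore have $xS=\sqrt Q\,(1+O(w))$ and $s=-w\sqrt Q\,(1+O(w))$. By Rouché's theorem the physical branch is analytic for $|s|\le c\sqrt Q$, with $w=O(s/\sqrt Q)$.

In this disc $1+|u|+|v|\le C|S|$. Also $|z+v|\ge c|S|$, because $2(z+v)=S+z+(\beta-1)/(xz)$ and each summand has small argument. It follows that $|x^2J|\asymp Q$, and that $\mu$, $\tilde\mu$ and $xuv=v/(z+v)$ are bounded. Lemma 2 and (11) now give, for $g\ge1$ and $0\le i\le3$,
$$|Y_0'|\le C|s|Q^{-1/2},\qquad|D^iY_g|\le C^g(2g)!\,x|s|\,Q^{-g-1/2}.\tag{16}$$

Define $\Delta=n$ if $\beta>1$, and $\Delta=n/\sqrt P$ if $\beta=1$.

**Proposition 2.** *Suppose that $\beta>1$ and $P>0$, or that $\beta=1$ and $P_0\le P\le n^{2-\varepsilon}$ for a fixed $P_0>0$. Let $N=\lfloor c_0\Delta\rfloor$, where $c_0$ is any sufficiently small constant. There is $c>0$ such that, for large $n$ and uniformly in $P$,*
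$$|\varrho_{\ell,N}|\le\ell!\,n^{3\ell}e^{-c\Delta}\qquad\text{for all }\ell\ge1.$$

The proof is in the Appendix.

**Corollary 1.** *Under the same assumptions, for fixed $\ell,G\ge1$, we have $\varrho_{\ell,G}=O(\Delta^{2-\ell-2G})$ uniformly in $P$.*

*Proof.* We have $Q\ge c\Delta^2/n^2$ and $Q'\ge4$. Integrating (16) gives $|K_g|\le C^g(2g)!(\Delta/n)^{2-2g}$ for $g\ge1$ and $|s|\le c\Delta/n$. By Cauchy's inequality the $g$-th term of (1) is at most $\ell!\,C^{\ell+g}(2g)!\,\Delta^{2-\ell-2g}$. Sum over $G\le g<N$ and apply Proposition 2. ∎

This justifies (1), including the assertion of [1, Remark 2] that it remains valid at every SNR for unequal arrays.

## IV. Singularities of the Leading-Order Solution

### A. Fixed SNR

Let $R$ be the radius of convergence of the physical branch at $s=0$. For $\beta=1$ put
$$s_*=\frac{1+2\sqrt P}{P}.$$

**Lemma 3.** *The radius $R$ is finite, and the singularities $s_1,\dots,s_r$ on $|s|=R$ are non-real. Near $s_j$ the branch is analytic in $(1-s/s_j)^{1/2}$, and*
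$$J\sim\gamma_j(1-s/s_j)^{1/2},\qquad L_0-L_0(s_j)\sim A_j(1-s/s_j)^{1/2}.\tag{17}$$
*The constants are nonzero. With right sides evaluated at $s_j$, they satisfy*
$$\gamma_j^2=\frac{24s_j\,uvz(S-2w)}x,\qquad A_j=\frac{\gamma_j}{12w\Pi_0}.\tag{18}$$
*Elsewhere on $|s|\le R$, the function $L_0$ is analytic and $J\ne0$, except that $J$ has a simple zero at $s_*$ when $\beta=1$.*

*Proof.* For fixed $x$, the vector field
$$V=-u(S-2v)\partial_u-v(S-2u)\partial_v+zS\,\partial_w$$
is tangent to the curve defined by the first two equations in (7). Direct calculation gives
$$\begin{gathered}Vs=-xJ,\qquad Vq=uvz(S-2w),\qquad VJ=12\,Vq+2J(2z-S),\\ (S-2w)^2=J-4w\Pi_0.\end{gathered}\tag{19}$$

*Real $s$.* Let $\beta>1$. Each $z>0$ determines a unique positive pair $(u,v)$, and then
$$J=(u-v)^2+2z(u+v)+z^2+4uvz>0.$$
By (19), $ds/dz=-xJ/(zS)<0$. By (15), $s$ covers $\mathbb R$ as $z$ runs over $(0,\infty)$.

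If $\beta=1$, then $u=v$ and
$$z=\frac Pu-u,\qquad s=\frac{(1+u)(1+2u)}P-2-\frac1u,\qquad J=z\,Pu\,\frac{ds}{du}.\tag{20}$$
Here $ds/du>0$ for $u>0$, and $s$ covers $\mathbb R$. The factor $z$ has a simple zero at $u=\sqrt P$, where $s=s_*$.

In both cases the branch is analytic along $\mathbb R$, with $u,v>0$, and $u\to0$ as $s\to-\infty$. An entire algebraic function is a polynomial, so $R<\infty$.

*Boundedness.* Bounded $s$ forces bounded $(u,v,w)$. For $\beta=1$ this is clear from (20). For $\beta>1$ we use (15). If $z\to0$ then $s\to\infty$. If $z\to\infty$ with $s$ bounded, then $1+u+v\to0$ and $v-u\to0$, contradicting $xu(z+v)=1$. Otherwise $S$ and $v-u$ are bounded.

*Non-real $s$.* Always $uv\ne0$. The relations $w(1+u+v)=0$, $u=-1$ and $v=-1$ force $s=0$, $-\beta$ and $-1$ respectively. The relation $z=0$ requires $\beta=1$, and then (20) makes $s$ real. So $\Omega(1+u+v)\ne0$ for non-real $s$.

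If $J\neq0$ at such a point, the branch is analytic there. If $J=0$, then (19) gives $VJ=12Vq\ne0$, so $J$ is a local coordinate on the curve. Then $s-s_j\sim-xJ^2/(24\,Vq)$, which is a square-root singularity with the stated $\gamma_j$. Finally, $dq/dJ=1/12$ and $L_0=\ln(1-xq/s)$ give $A_j$. ∎

**Lemma 4.** *For $\beta=1$ there is a unique $P_*\approx0.4157$ such that $R<s_*$ for $P<P_*$ and $R>s_*$ for $P>P_*$.*

*Proof.* Put $\zeta=1+2u$. By (20), the critical points of $s$ satisfy $2\zeta^3-3\zeta^2+1+4P=0$, and the critical values are $\zeta^3/P$. Write $4\sqrt P=k(k^2+3)$ with $k>0$. The only real root is $-(k^2+1)/2$. The other two have $|\zeta|^2=(k^2+1)(k^2+4)/4$. Since the $s_j$ are non-real,
$$R=\frac{[(k^2+1)(k^2+4)]^{3/2}}{8P}.$$
Hence $R-s_*$ has the sign of
$$k^{11}+15k^9+87k^7+229k^5+252k^3-64k^2+96k-192.$$
The derivative of this polynomial is at least $756k^2-128k+96>0$, and its root is $k\approx0.7300$. ∎

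We can now name the regimes studied in the rest of the paper.

- **(Ia)** $P$ is fixed, and either $\beta>1$, or $\beta=1$ and $P<P_*$.
- **(Ib)** $\beta>1$ and $P\to\infty$ at any rate.
- **(II)** $\beta=1$, and either $P>P_*$ is fixed, or $P\to\infty$ with $P\le n^{2-\varepsilon}$.

### B. Large SNR

Put $\eta=1$ for fixed $P$, and $\eta=(4x/(\beta-1)^2)^{1/3}\asymp P^{-1/3}$ in (Ib). Let $\delta=\min_j|1-s/s_j|$.

**Lemma 5.** *In (Ia) and (Ib) we have $|A_j|\asymp\eta^{-1/2}$, $\Lambda_{3,0}=O(1)$, and for $|s|<R$,*
$$|x^2J|\asymp\delta^{1/2}(\delta+\eta)^{3/2},\qquad\mu+\tilde\mu\le C\Big(1+\frac\eta\delta\Big)^{1/2},\qquad|\partial_s^2L_0|\le\frac C{\delta^{3/2}(\delta+\eta)^{1/2}}.\tag{21}$$
*The relations (17), their derivatives, and the relations $\Omega\sim\Omega(s_j)$ and $w\Pi_0\sim(w\Pi_0)(s_j)$ hold uniformly as $|1-s/s_j|/\eta\to0$. In (Ib), $r=2$ and*
$$s_{1,2}=-(\beta-1)\big(1-\tfrac32\eta e^{\pm i\pi/3}+O(\eta^2)\big).\tag{22}$$

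*Proof.* Case (Ia) follows from Lemmas 3 and 4.

In (Ib) put $\alpha=\beta-1$ and $y=1/z$. By (15), $xS=y\sqrt{Q(x/y^2)}$. On the annulus $\eta/10\le|y|\le3$ we have $x/y^2=O(\eta)$. Expanding the square root about $\alpha$ gives
$$1+\frac s\alpha=y-\frac{\eta^3}{2y^2}\big(1+O(y)\big),\qquad u=\frac{1+O(\eta)}{\alpha y},\qquad v=\frac{\alpha y}x\big(1+O(\eta)\big).\tag{23}$$

Suppose first that $3\eta\le|1+s/\alpha|\le5/2$. By Rouché's theorem there is exactly one solution with $|y-1-s/\alpha|<|1+s/\alpha|/10$. It is analytic in $s$, equals $1$ at $s=0$, and has $|ds/dy|\asymp1$. This is the physical branch.

Next let $1+s/\alpha=\eta\sigma$ with $|\sigma|\le4$, and put $y=\eta\zeta$. Then
$$\sigma=\zeta-\frac1{2\zeta^2}+O(\eta)$$
uniformly on $1/10\le|\zeta|\le10$. The limiting map covers the disc $|\sigma|\le 4$ three times. Its critical points $\zeta^3=-1$ are simple, with critical values $\frac32\zeta$. The sheet on which $\zeta\approx\sigma$ reaches each critical point along the ray through that point. These properties persist for small $\eta$.

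Since $|s|=\alpha(1-\eta\operatorname{Re}\sigma+O(\eta^2))$, the critical values nearest to $s=0$ are the conjugate pair near $\sigma=\frac32e^{\pm i\pi/3}$. The two rays approach them from within $\operatorname{Re}\sigma>3/4$, so they are singularities of the physical branch. This proves (22). It also shows that, on $|s|<R$,
$$|y|\asymp\delta+\eta,\qquad|ds/dy|\asymp(1+\eta/\delta)^{-1/2},\qquad\operatorname{Re}y\ge-C\eta.$$

By (19), $x^2J=y\,xS\,ds/dy$, which gives the first estimate in (21). By (23),
$$x^2(1+|S|+|q|+|\Pi|+|uvz|)\le Cx/|y|\le C|y|^2,$$
which gives the second. Also $ye^{L_0}=y+1/\alpha+O(\eta)$ is bounded away from zero. Cauchy estimates on discs of radius $c|y|$ give $d^iL_0/dy^i=O(|y|^{-i})$ for $i=1,2$, and $d^2s/dy^2=O(1/|y|)$. The chain rule yields the third estimate and the bound on $\Lambda_{3,0}$.

Finally, $\eta u$, $\eta^2v$ and $\eta w$ converge to nonvanishing analytic functions of $\zeta$ near the critical points. This gives the stated uniformity and, by (18), $|A_j|\asymp\eta^{-1/2}$. ∎

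## V. Characterization of the Cumulants of Growing Order

### A. Unequal Arrays, and Equal Arrays Below the Critical SNR

Define $a_0=1$ and
$$a_g=(5g-6)(5g-4)a_{g-1}-\frac12\sum_{i=1}^{g-1}a_ia_{g-i},\qquad\Phi_{\rm I}(\zeta)=\sum_{g\ge0}\frac{a_g\,\zeta^g}{\Gamma\big(\frac{5g-1}2\big)}.\tag{24}$$
Then $a_1=-1$, and by induction $a_g<0$ for all $g\ge1$. The series $\sum a_g48^{-g}t^{(1-5g)/2}$ is the formal solution of the Painlevé I equation $d^2y/dt^2=6(y^2-t)$. Put
$$B_j=-\frac1{48s_j^2A_j},\qquad E_\ell=\frac{(\ell-3)!\,(nR)^{2-\ell}}{\sqrt{1+\eta\ell}},\qquad\xi=\frac{\ell^2\sqrt{1+\eta\ell}}{n^2}.$$
The leading term of (1) oscillates with $\ell$, so we measure errors against its amplitude $E_\ell$.

**Theorem 1.** *Assume (Ia) or (Ib), and fix $G\ge0$. The function $\Phi_{\rm I}$ is entire, and the following hold.*

*(i) For $3\le\ell\le cn/\ln n$, we have $|\varrho_{\ell,G}|\le C_G\,E_\ell\,\xi^Ge^{C\xi^2}$.*

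*(ii) If in addition $\eta\ell\to\infty$ and $\xi=O(1)$, then*
$$\kappa_\ell=\frac{(\ell-2)!}{\ell^{3/2}}\sum_{j=1}^rA_j(ns_j)^{2-\ell}\,\Phi_{\rm I}\Big(\frac{B_j\ell^{5/2}}{n^2}\Big)+o(E_\ell).\tag{25}$$

*(iii) If $P\le n^{3-\varepsilon}$, then $\max_{3\le\ell\le\ell_n}|\varrho_{\ell,G}|/E_\ell\to0$ for $G\ge1$ if and only if $\ell_n=o(n^{4/5}P^{1/15})$.*

*Proof.* **Bounds on the coefficients.** By (14) and (21), for $g\ge1$,
$$|L_g|\le C^g(2g)!\,\delta^{-2g}(1+\eta/\delta)^{(g-1)/2}.\tag{26}$$
Apply Cauchy's formula on $|s|=R(1-\theta)$ with $\theta=g/(2\ell+2g)$. On this circle $\delta\ge\theta$ and $\int\delta^{-2}|ds|\le C/\theta$, while $(1-\theta)^{-\ell}\le e^g$. We obtain
$$n^{2-\ell}|\Lambda_{\ell,g}|\le C^gE_\ell\,(\ell+g)^{2g}(1+\eta\ell/g)^{g/2}.\tag{27}$$
The same argument for $\partial_s^2L_0$, with $\theta=1/\ell$, gives $n^{2-\ell}|\Lambda_{\ell,0}|\le CE_\ell$.

Since $(1+a/j)^j$ increases with $j$, (13) shows that (27) also holds for $C_{\ell,g}$. Separating the cases $g\le\eta\ell$ and $g>\eta\ell$, we get
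$$n^{2-\ell-2g}|C_{\ell,g}|\le CE_\ell\Big[\frac{(C\xi)^g}{\sqrt{g!}}+\Big(\frac{C(\ell+g)}n\Big)^{2g}\Big].\tag{28}$$

Take $c_0$ so small that $C(\ell+g)/n\le1/2$ for $g<N$. Summed over $G\le g<N$, the two terms in brackets contribute at most $C_G\xi^Ge^{C\xi^2}$ and $C_G(\ell/n)^{2G}$. By Proposition 2, $\varrho_{\ell,N}=o(E_\ell\xi^G)$ when $\ell\le cn/\ln n$ and $c$ is small. This proves (i).

**The leading singularity.** By Lemma 2 and (11), for $g\ge1$ the top-degree part of $Y_g'$ has the form
$$-\frac x{12}\,\hat a_g\Big(\frac{576\,\Omega^2}{x^2}\Big)^gJ^{1-5g},\qquad|\hat a_g|\le C^g(2g)!.$$
From $Y_1=\Omega/J^2$ we get $\hat a_1=-1$. Let $J\to0$ with $\Omega\neq0$. By (8), $D^2J^k\sim576\,\Omega^2k(k-2)J^{k-4}$. For $g\ge2$, the terms of order $J^{2-5g}$ in (9) are those of
$$D^2Y_{g-1}'=x^2JY_g'-6x\sum_{i=1}^{g-1}Y_i'Y_{g-i}'+\cdots.$$
Comparing them gives the recursion in (24). So $\hat a_g=a_g$, and $\Phi_{\rm I}$ is entire.

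For fixed $g\ge1$, (12) now gives
$$L_g=\frac{a_g}{12w\Pi_0}\Big(\frac{576\,\Omega^2}{x^2}\Big)^gJ^{1-5g}+O\big(|x^2J|^{-g}(\mu+\tilde\mu)^{4g-2}\big).$$
By (18) and (19), $576\,\Omega^2/(x^2\gamma_j^5)=B_j$ at $s_j$, and $|B_j|\asymp\eta^{1/2}$. Lemma 5 therefore gives, uniformly as $|1-s/s_j|/\eta\to0$,
$$L_g\sim A_ja_gB_j^g\,(1-s/s_j)^{(1-5g)/2}.$$

**Asymptotics of the coefficients.** Fix $g$ and let $\eta\ell\to\infty$. Split the circle $|s|=Re^{-1/\ell}$ into arcs according to the nearest $s_j$, and substitute $s=s_je^{-t/\ell}$ in Cauchy's formula. By (26) the normalized integrand is $O(|t|^{-2})$. For $g=0$ we use $\partial_s^2L_0$, for which (21) gives $O(|t|^{-3/2})$.

We apply dominated convergence and the formula $\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}t^{-a}e^t\,dt=1/\Gamma(a)$. By (27), the terms with $k\ge1$ in (13) are smaller by a factor $O((\eta\ell)^{-1/2})$. Hence
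$$n^{2-\ell-2g}C_{\ell,g}=\frac{(\ell-2)!}{\ell^{3/2}}\sum_jA_j(ns_j)^{2-\ell}\frac{a_g}{\Gamma\big(\frac{5g-1}2\big)}\Big(\frac{B_j\ell^{5/2}}{n^2}\Big)^g+o(E_\ell\xi^g).$$
Estimate (28) lets us sum over $g<N$, which proves (ii). It also proves (25) for $\varrho_{\ell,G}$ in place of $\kappa_\ell$, with the first $G$ terms of $\Phi_{\rm I}$ removed.

**Sharpness.** Put $\bar\ell=n^{4/5}P^{1/15}$. When $P\le n^{3-\varepsilon}$, we have $\eta\bar\ell\to\infty$, $\bar\ell=o(n/\ln n)$ and $\xi\asymp(\ell/n)^2+(\ell/\bar\ell)^{5/2}$. Sufficiency in (iii) follows from (i).

Conversely, suppose $\ell_n\ge2\theta\bar\ell$ along a subsequence, where $\theta>0$ may be taken small. Let $d=\lceil1/\eta\rceil=o(\bar\ell)$, and consider the $r$ orders $\ell=\lfloor\theta\bar\ell\rfloor+id$ with $0\le i<r$. Since $a_G\ne0$, the tail of $\Phi_{\rm I}$ at $B_j\ell^{5/2}/n^2$ is bounded away from zero, and it changes by $o(1)$ across these orders.

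The unimodular numbers $(R/s_j)^d$ stay separated. This is clear in (Ia), and in (Ib) it follows from (22), since their ratio tends to $e^{\pm3\sqrt3i/2}$. Their Vandermonde matrix therefore has bounded inverse. So $|\varrho_{\ell,G}|/E_\ell$ is bounded away from zero for at least one of the $r$ orders. ∎

**Remark 1.** With $G=0$, the last argument shows that $|\kappa_\ell|$ itself is comparable to $E_\ell$ at some of these orders. The failure at the threshold is thus of the same order as the cumulants, and no fixed number of corrections removes it.

### B. Equal Arrays Above the Critical SNR

Define $b_1=1$ and, for $g\ge2$,
$$b_g=(3g-2)\Big[(3g-4)b_{g-1}+\frac1{4(g-1)}\sum_{i=1}^{g-1}b_ib_{g-i}\Big].\tag{29}$$
These numbers are positive. The series $t-\sum b_g2^{-g-1}t^{1-3g}$ is the square of a formal solution of the Painlevé II equation $d^2y/dt^2=y^3-ty$. Put
$$\Phi_{\rm II}(\zeta)=\sum_{g\ge1}\frac{b_g\,\zeta^{g-1}}{(3g-2)!},\qquad E_\ell^*=\frac{(\ell-1)!}{8(ns_*)^\ell},\qquad B_*=\frac{P^{3/2}(1+\sqrt P)^2}{2(1+2\sqrt P)^3},\qquad\xi_*=\frac{B_*\ell^3}{n^2}.$$

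**Theorem 2.** *Assume (II), and fix $G\ge1$. The function $\Phi_{\rm II}$ is entire, and the following hold.*

*(i) For $3\le\ell\le c\Delta/\ln n$, we have $|\varrho_{\ell,G}|\le C_GE_\ell^*\,\xi_*^{G-1}e^{C\xi_*}$.*

*(ii) If $\ell\to\infty$ and $\xi_*=O(1)$, then*
$$\kappa_\ell=n^{2-\ell}C_{\ell,0}+E_\ell^*\big[\Phi_{\rm II}(\xi_*)+o(1)\big].$$
*The first term is $o(E^*_\ell)$ once $\ell\ge C\ln n$.*

*(iii) For $G\ge2$, $\max_{3\le\ell\le\ell_n}|\varrho_{\ell,G}|/E^*_\ell\to0$ if and only if $\ell_n=o(n^{2/3}P^{-1/3})$.*

*(iv) For fixed $P$, $\max_{3\le\ell\le\ell_n}|\varrho_{\ell,1}|/E_\ell\to0$ if and only if $\ell_n^{5/2}(R/s_*)^{\ell_n}=o(n^2)$.*

*Proof.* **Bounds on the coefficients.** Note that $ns_*\asymp\Delta$ and $B_*\asymp s_*^{-2}$. Put $\delta=|1-s/s_*|$. On a disc $|s|\le(1+c)s_*$, the function $L_0-L_0(0)$ is analytic and bounded, and
$$|x^2J|\asymp s_*^2\delta,\qquad\mu\le C/\delta,\qquad\tilde\mu\le C.$$
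For fixed $P$ this follows from Lemmas 3 and 4, because $\Pi$ and $uvz$ vanish at $s_*$. For $P\to\infty$, (15) gives $s/s_*\to-w$, $u\sim\sqrt P$ and $J/z\sim4P$, uniformly for bounded $w$. The same estimates follow.

By (14), on this disc,
$$|L_g|\le C^g(2g)!\,s_*^{-2g}\delta^{1-3g}\qquad(g\ge1).\tag{30}$$
Cauchy's formula, applied as before, gives
$$|\Lambda_{\ell,g}|\le C^g(\ell-1)!\,s_*^{2-\ell-2g}(\ell+g)^{2g-2}(1+\ell/g)^{g-1},\qquad|\Lambda_{\ell,0}|\le C(\ell-2)!\,[(1+c)s_*]^{2-\ell}.$$
The second bound proves the last assertion of (ii). Inserting both in (13), we get for $g\ge1$
$$n^{2-\ell-2g}|C_{\ell,g}|\le CE_\ell^*\Big[\frac{(C\xi_*)^{g-1}}{(g-1)!}+\Big(\frac{C(\ell+g)}\Delta\Big)^{2g-2}\Big].\tag{31}$$
Summation over $G\le g<N$ and Proposition 2 prove (i).

**The leading singularity.** Use $(x,z)$ as coordinates near $z=0$, and let $\nu=1+\sqrt x$. As $z\to0$,
$$Dz\to\tfrac12,\qquad x^2J\sim4x\nu z,\qquad xT\to-2\nu,\qquad Y_0'+s\to\nu^2,\qquad Y_1\sim-\frac1{16z}.$$
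By Lemma 2, $Y_g$ has a pole of order at most $3g-2$ in $z$. Write the leading term of $Y_g'$ as $\frac\nu2\hat b_g(16x\nu)^{-g}z^{1-3g}$. That of $Y_g$ is then $2xz/(2-3g)$ times this, and $\hat b_1=1$. For $g\ge2$, the coefficient of $z^{2-3g}$ in (9) gives
$$(3g-4)(3g-3)\hat b_{g-1}=\frac{3g-3}{3g-2}\,\hat b_g-\frac34\sum_{i=1}^{g-1}\hat b_i\hat b_{g-i}.$$
This is (29), so $\hat b_g=b_g$.

By (20), $z\sim\frac{1+2\sqrt P}{2(1+\sqrt P)}(1-s/s_*)$. Products in the logarithm in (6) have poles of lower order. Hence
$$L_g=\frac{b_gB_*^{g-1}}{8s_*^2}\,(1-s/s_*)^{1-3g}\,\big(1+O(\delta)\big).$$
For fixed $g$ the error is uniform in $P$, by (30) and Schwarz's lemma. Estimate (30) also gives $b_g\le C^g(2g)!$, so $\Phi_{\rm II}$ is entire.

**Asymptotics and sharpness.** The contour argument of Theorem 1 gives, for fixed $g\ge1$ and $\ell\to\infty$,
$$n^{2-\ell-2g}C_{\ell,g}\sim E^*_\ell\,\frac{b_g\,\xi_*^{g-1}}{(3g-2)!}.$$
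The terms with $k\ge1$ in (13) are again negligible. Summing under the bound (31) proves (ii). It also shows that $\varrho_{\ell,G}/E_\ell^*$ equals the part $g\ge G$ of $\Phi_{\rm II}(\xi_*)$, up to $o(1)$. That part is positive for $\xi_*>0$, and $\xi_*\asymp P\ell^3/n^2$. Together with (i), this proves (iii).

For fixed $P$ we have $E_\ell^*/E_\ell\asymp\ell^{5/2}(R/s_*)^\ell/n^2$, which increases with $\ell$. Sufficiency in (iv) follows from (i). If the condition fails along a subsequence, take $\ell=\min(\ell_n,\lceil\ln^2n\rceil)$. Then $\ell\to\infty$, and (ii) gives $\varrho_{\ell,1}\sim E_\ell^*\ge cE_\ell$. ∎

**Remark 2.** For fixed $P>P_*$ the leading term fails at $\ell\sim2\ln n/\ln(R/s_*)$. At 10 dB, $R/s_*\approx3.59$, so this order is about $1.56\ln n$. The point $s_*$ corresponds to the transition found in [4], where the constrained eigenvalue density leaves the origin. The function $L_0$ is analytic there, so the leading-order cumulants do not detect it.

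**Remark 3.** For $\ell=1,2,3$ and $P\to\infty$, $E^*_\ell$ is asymptotic to $\sqrt P/(16n)$, $P/(32n^2)$ and $P^{3/2}/(32n^3)$. These are the first corrections listed for equal arrays in [1, Sec. IV].

### C. Consequence for the Cumulant Series

**Corollary 2.** *Let $P$ be fixed. In (Ia) the MGF has a complex zero with $|\lambda|\le nR(1+Cn^{-4/5}\ln n)$. In (II) it has one with $|\lambda|\le ns_*(1+Cn^{-2/3}\ln n)$. The series in (2) diverges beyond these radii.*

*Proof.* Consider (Ia), and suppose there is no zero in $|\lambda|\le nR(1+\theta)$, where $0<\theta\le1$. On this disc $|\lambda|\mathcal I\le\frac12\operatorname{tr}\mathbf W+Cn^2$, so $\operatorname{Re}\mathcal K\le Cn^2$. Carathéodory's inequality gives
$$|\kappa_\ell|\le Cn^2\,\ell!\,[nR(1+\theta)]^{-\ell}.$$
By Remark 1, some $\ell\asymp n^{4/5}$ has $|\kappa_\ell|\ge cE_\ell$. Hence $\theta\le Cn^{-4/5}\ln n$. In (II), argue in the same way with Theorem 2(ii) and $\ell\asymp n^{2/3}$. ∎

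Summing the cumulants at the origin therefore reaches only part of the large deviation region $\lambda\asymp n$. Saddle points beyond these radii require analytic continuation.

## VI. Conclusion

For IID Rayleigh channels with a fixed antenna ratio, we have found the orders at which the cumulant expansions of [1] stop being accurate, and the asymptotics that replace them there. In the SNR ranges of Theorems 1 and 2, the threshold grows like $P^{1/15}$ for unequal arrays. For equal arrays above $P_*$ it decays like $P^{-1/3}$, and at fixed SNR the leading term alone survives only to logarithmic order. We have not determined the threshold for equal arrays at $P=P_*$, for $P\to0$, or for SNRs growing faster than the stated powers of $n$.

## Appendix: Proof of Proposition 2

The proof compares $Y$ with its truncated expansion by a maximum principle for (4). Let $x_0=\beta/P$ and $|s|\le n^{-4}$, and let $x$ vary over $[x_1,\infty)$. If $\beta=1$ take $x_1=x_0/2$. If $\beta>1$ let $x_1>0$ be arbitrary. In both cases $Q\ge c\Delta^2/n^2$ on this interval, and no constant below depends on $x_1$.

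**A preliminary bound.** Put $\tilde{\mathcal I}=\mathcal I+n\ln\min(x,1)$. Then
$$\min\{0,\ln\det(\mathbf W/n)\}\le\tilde{\mathcal I}\le\operatorname{tr}\mathbf W/n.$$
The trace is a gamma variable of shape $mn$. The determinant is a product of $n$ independent gamma variables of shapes at least one. Hence $\mathbb Ee^{|\tilde{\mathcal I}|/n^2}\le C$.

For $\lambda=ns$, convexity gives $\mathbb E|e^{\lambda\tilde{\mathcal I}}-1|\le C/n$. So $|\mathcal M(\lambda)|\ge\frac12\mathbb E|e^{\lambda\mathcal I}|>0$. Since $|D\mathcal I|\le n$ and $|D^2\mathcal I|\le n$, it follows that
$$|Y|+|xY'|\le C|s|.$$

**The equation for the error.** Let $\tilde Y=\sum_{g<N}n^{-2g}Y_g$. By (16), $|\tilde Y'|\le C|s|Q^{-1/2}$. The residual of $\tilde Y$ in (4) is
$$\mathsf r=n^{-2N}D^2Y_{N-1}'+\sum_{\substack{i,j<N\\ i+j\ge N}}n^{-2(i+j)}\big(6xY_i'Y_j'-4Y_iY_j'\big).$$
Using (16) and $x\le\sqrt Q$, and taking $c_0$ small, we get
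$$|\mathsf r|\le CQ^{-1/2}\sum_{g=N}^{2N}(Cg/\Delta)^{2g}\le C2^{-N}Q^{-1/2}.$$
Subtracting the two equations, we find that $e=Y-\tilde Y$ satisfies
$$n^{-2}D^2e'=(1+o(1))\,Q\,e'-(1+o(1))\,\tfrac12Q'\,e-\mathsf r,\tag{32}$$
with both $o(1)$ terms uniform in $x$ and $s$. By Section III-A, $e=O(x^{-2})$ and $e'=O(x^{-3})$ as $x\to\infty$ for fixed $n$.

**The maximum principle.** Define
$$\omega=x_1^{-1}(x_1/x)^N+2^{-N}Q'Q^{-7/4}.$$
For large $N$ this weight satisfies
$$D^2\omega\le N^2\omega,\qquad\tfrac12Q'\int_x^\infty\omega\le\tfrac23Q\omega,\qquad|\mathsf r|\le CQ\omega.$$
The ratio $|e'|/\omega$ tends to zero at infinity, so it attains its supremum $M$. If it does so at $x_1$, then $M\le C$ by the bounds on $Y'$ and $\tilde Y'$.

Otherwise, multiply $e$ by a unimodular constant so that $e'=M\omega$ at the maximizing point. Then $\operatorname{Re}e'-M\omega$ has a maximum there, so $\operatorname{Re}D^2e'\le MN^2\omega$. Also $|e|\le M\int_x^\infty\omega$. Equation (32) gives
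$$n^{-2}N^2M\omega\ge\tfrac14QM\omega-CQ\omega.$$
For small $c_0$ we have $n^{-2}N^2\le Q/8$, so again $M\le C$.

**Integration.** If $\beta=1$, integrating $|e'|\le C\omega$ twice gives
$$\int_{x_0}^\infty|e|\,\frac{dx}x\le C2^{-N}(1+x_0^{-3/4})\le Cn^22^{-N}.$$

If $\beta>1$, let $x_1\to0$. This gives $|e'|\le C2^{-N}Q'Q^{-7/4}$ for all $x>0$. As $x\to0$ we have $D\mathcal I\to-n$, so $Y\to-s$. Also $Y_0=(1-xuz)(xw^2-s)\to-s$, and $Y_g\to0$ for $g\ge1$ by (16). Thus $e(0+)=0$ and $|e|\le C2^{-N}\min(x,x^{-3/2})$. The same integral is then at most $C2^{-N}$.

In both cases
$$\Big|\mathcal K(ns)-\sum_{g<N}n^{2-2g}K_g\Big|\le e^{-c\Delta}\qquad(|s|\le n^{-4}).$$
Cauchy's inequality on $|\lambda|=n^{-3}$ completes the proof. ∎

## References

[1] S. Li, M. R. McKay, and Y. Chen, "On the distribution of MIMO mutual information: An in-depth Painlevé based characterization," arXiv:1301.5033, 2013.

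[2] Y. Chen and M. R. McKay, "Coulomb fluid, Painlevé transcendents, and the information theory of MIMO systems," *IEEE Trans. Inf. Theory*, vol. 58, pp. 4594–4634, 2012.

[3] W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim, and L. Pastur, "A new approach for mutual information analysis of large dimensional multi-antenna channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[4] P. Kazakopoulos, P. Mertikopoulos, A. L. Moustakas, and G. Caire, "Living at the edge: A large deviations approach to the outage MIMO capacity," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] G. Borot and A. Guionnet, "Asymptotic expansion of β matrix models in the one-cut regime," *Commun. Math. Phys.*, vol. 317, 2013.

[6] H. Chen, M. Chen, G. Blower, and Y. Chen, "Single-user MIMO system, Painlevé transcendents and double scaling," arXiv:1711.09372, 2017.

[7] C. Min and X. Wu, "Asymptotics of the Hankel determinant and orthogonal polynomials arising from the information theory of MIMO systems," arXiv:2510.06739, 2025.

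[8] Z. Bao and D. Munoz George, "Ultra high order cumulants and quantitative CLT for polynomials in random matrices," arXiv:2411.11341, 2024.

[9] D. Arquès, "Hypercartes pointées sur le tore: décompositions et dénombrements," *J. Combin. Theory Ser. B*, vol. 43, 1987. See also A. Giorgetti and T. R. S. Walsh, "Enumeration of hypermaps of a given genus," arXiv:1510.09019.

[10] M. Kazarian and P. Zograf, "Virasoro constraints and topological recursion for Grothendieck's dessin counting," *Lett. Math. Phys.*, vol. 105, pp. 1057–1084, 2015.

[11] M. Kazarian and P. Zograf, "Rationality in map and hypermap enumeration by genus," arXiv:1609.05493, 2016.

[12] K. Okamoto, "Studies on the Painlevé equations II. Fifth Painlevé equation," *Japan. J. Math.*, vol. 13, 1987.

[13] N. M. Ercolani, "Caustics, counting maps and semi-classical asymptotics," arXiv:0912.1904, 2009.

[14] P. M. Bleher and A. Deaño, "Painlevé I double scaling limit in the cubic random matrix model," arXiv:1310.3768, 2013.

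[15] C. Flindt *et al.*, "Universal oscillations in counting statistics," *Proc. Natl. Acad. Sci. USA*, vol. 106, 2009.

[16] P. Flajolet and R. Sedgewick, *Analytic Combinatorics*. Cambridge University Press, 2009.
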